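# Bagged Proximal Splitting for Lipschitz Convex Losses: Minimax Risk, Separation from Subgradient Methods, and Implementation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what a stochastic algorithm gains from using each sampled loss in full instead of one of its subgradients. Our first result concerns convex losses that are $L$-Lipschitz in an arbitrary norm on $\mathbb R^d$, with any closed convex regularizer of superlinear growth. We determine the minimax excess risk after $T$ samples, up to universal constant factors in the risk and in $L$. It is a Rademacher average of the conjugate of the regularizer, so convex losses are statistically no harder than linear ones. The bound is attained by solving overlapping mini-batches in parallel with Douglas-Rachford splitting and averaging the solutions.

Subgradient methods cannot match this guarantee. For certain norms and constraint sets our method has error $\mathcal O(L/\sqrt T)$, while every subgradient method needs $\Omega(d^{1/4}/\log d)$ queries to get below $L/24$. In the high-dimensional Euclidean case, full information reduces the required sample size by a factor that is asymptotically between $2$ and $e$. These comparisons count samples: our method makes many proximal calls on each one.

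## 1 Introduction

Many learning tasks take the form of regularized risk minimization,

$$\underset{w\in\mathbb R^d}{\text{minimize}}\quad F(w)=f(w)+g(w),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

with convex losses $f_i$ and a known convex regularizer $g$. A stochastic algorithm sees only $T$ losses, drawn independently and uniformly. We allow $n$ to be arbitrarily large, so $f$ may be a training objective or a population risk.

Stochastic gradient descent (SGD) takes one subgradient from each sample. Stochastic proximal methods work with the sampled function itself (Bertsekas, 2011; Asi & Duchi, 2019). Bumin & Huang (2022) analyze one such method, stochastic Douglas-Rachford splitting (SDRS). For Euclidean $L$-Lipschitz losses and initial distance $R$ to a solution, they prove the error bound $LR/\sqrt T$, improving to $\mathcal O(1/T)$ when $g$ is strongly convex. SDRS outperforms SGD in their experiments, yet its first bound agrees with that of SGD even in the constant. This leaves two questions:

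1. For a given regularizer and norm, what accuracy can be reached from $T$ fully observed losses?
2. Is that accuracy ever better, in the worst case, than what subgradients allow?

Existing tools give partial answers. Mirror descent is governed by a martingale quantity, the one that controls online learning (Srebro et al., 2011). The known statistical lower bounds involve independent signs instead (Sridharan, 2012). The two match in familiar geometries but can be far apart in others. Stability arguments for regularized minimizers rely on strong or uniform convexity (Shalev-Shwartz et al., 2010). A plain empirical minimizer can need a sample size linear in $d$ (Feldman, 2016), and its guarantee for general norm balls accordingly contains a term $\tilde{\mathcal O}(d/\varepsilon)$ (Carmon et al., 2024).

We answer both questions. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and a closed convex $g$ of superlinear growth with conjugate $g^*$. Let $\mathcal M_T(L)$ be the minimax value of $\mathrm E F(\hat w)-\min F$. The infimum is over all algorithms that see $T$ sampled losses in full, and the supremum is over all $n$ and all convex $L$-Lipschitz losses. With independent uniform signs $\epsilon_t$, define

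$$\mathcal C_T(r)=\max_{\|v\|_*,\ \|a_1\|_*,\dots,\|a_T\|_*\le r}\ \Big\{\mathrm E\,g^*\Big(v+\frac1T\sum_{t=1}^T\epsilon_ta_t\Big)-g^*(v)\Big\}. \tag{2}$$

Our main result, Theorem 2.4, is

$$\tfrac13\,\mathcal C_T(L/3)\ \le\ \mathcal M_T(L)\ \le\ \mathcal C_T(6L). \tag{3}$$

There is no dimension factor or logarithm, and the lower bound uses only linear losses. In §3 we show that the gap between (3) and the best subgradient method can grow polynomially with the dimension. A constant-factor gap remains in the Euclidean setting of SDRS.

### 1.1 Bagged proximal splitting

For a set $I$ of $m$ sample positions, write $F_I=\frac1m\sum_{t\in I}f_{i_t}+g$. The operator $\mathrm{Prox}$ is always Euclidean.

---
**Algorithm 1** Bagged proximal splitting, with batch size $m$, step size $\lambda\in(0,\infty]$ and initial point $\tilde w_0$

1. Draw $i_1,\dots,i_{2m-1}$ independently and uniformly from $\{1,\dots,n\}$.
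2. For every $m$-element subset $I\subset\{1,\dots,2m-1\}$, in parallel, set $w_I\leftarrow\mathrm{Prox}_{\lambda F_I}(\tilde w_0)$.
3. Let $\bar w$ be the average of the points $w_I$.
4. Return $\hat w\in\arg\min_w\ g(w)+L\|w-\bar w\|$.

---

When $\lambda=\infty$, line 2 may return any point with $F_I(w_I)\le\min F_I+\tau$, for a tolerance $\tau\ge0$. We require only that the choice depend on nothing but the multiset of losses in $I$. When $g$ is the indicator of a convex set, line 4 returns $\bar w$. Section 4 implements line 2 with single-sample proximal operators.

### 1.2 Bagging with $p$ processors

Enumerating all subsets is unnecessary. In the *$p$-processor version* of Algorithm 1, each processor independently draws one uniform $m$-subset of the same $2m-1$ samples, and line 3 averages their outputs. We write $p=\infty$ for Algorithm 1 itself. As in mini-batch SDRS, a central node averages and then handles $g$. Here, however, the mini-batches overlap and the averaging happens only once.

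Averaging over subsamples is known as bagging or subagging (Breiman, 1996; Bühlmann & Yu, 2002). The closest earlier analysis is by Soloff et al. (2024a,b), who show that bagging makes any bounded scalar- or Hilbert-valued estimator stable. We use their device of writing the effect of one sample as a correlation with its inclusion indicator. Ivanisvili et al. (2020) use a related device to replace martingales by independent signs in Banach spaces. Bagging has also been used to improve sample complexity in classification (Larsen, 2023) and in robust classification (Montasser, 2026).

## 2 Convergence Analysis

This section proves (3) and then treats the Euclidean case and finite $p$. The bounds hold in expectation; Appendix A.1 gives a version in probability.

**Assumption 2.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz in $\|\cdot\|$. The regularizer $g$ is proper, closed and convex, and $g(w)/\|w\|\to\infty$ as $\|w\|\to\infty$.

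The growth condition holds if $g$ is strongly convex or has bounded domain. It makes $g^*$ finite everywhere and gives (1) a solution $w_\star$. Define

$$g_L(x)=\min_w\ g(w)+L\|w-x\|.$$

This function is convex and $L$-Lipschitz, and $g_L\le g$. Line 4 of the algorithm ensures that

$$F(\hat w)\le f(\bar w)+L\|\hat w-\bar w\|+g(\hat w)=f(\bar w)+g_L(\bar w). \tag{4}$$

### 2.1 Generic convex case in an arbitrary norm

The key inequality holds for a fixed sample and completely arbitrary points $w_I$.

**Lemma 2.2.** *Let $h_1,\dots,h_{2m}$ be convex and $L$-Lipschitz, and assign a point $w_I$ to each $m$-subset $I\subset\{1,\dots,2m\}$. Let $I$ be uniform. Put $\sigma_t=1$ if $t\notin I$ and $\sigma_t=-1$ otherwise. Define $\bar w_{-t}=\mathrm E_I[w_I\mid t\notin I]$ and choose $a_t\in\partial h_t(\bar w_{-t})$. Then*

$$\frac1{2m}\sum_{t=1}^{2m}h_t(\bar w_{-t})\le \mathrm E_I\Big[\frac1m\sum_{t\in I}h_t(w_I)\Big]+\frac1m\,\mathrm E_I\Big\langle\sum_{t=1}^{2m}\sigma_ta_t,\ w_I\Big\rangle. \tag{5}$$

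*If $g$ satisfies Assumption 2.1, then also*

$$\frac1{2m}\sum_{t=1}^{2m}(h_t+g_L)(\bar w_{-t})\le \mathrm E_I\Big[\frac1m\sum_{t\in I}h_t(w_I)+g(w_I)\Big]+\mathcal C_m(3L). \tag{6}$$

*Proof.* Put $w_\circ=\mathrm E_Iw_I$ and $\delta_t=\mathrm E_I[\sigma_tw_I]$. Each position belongs to $I$ with probability $1/2$, so

$$\bar w_{-t}=w_\circ+\delta_t,\qquad \mathrm E_I[w_I\mid t\in I]=w_\circ-\delta_t.$$

Convexity gives $h_t(\bar w_{-t})\le h_t(w_I)+\langle a_t,\bar w_{-t}-w_I\rangle$. Averaging over the subsets that contain $t$ yields

$$h_t(\bar w_{-t})\le 2\,\mathrm E_I\big[\mathbf 1_{t\in I}\,h_t(w_I)\big]+2\langle a_t,\delta_t\rangle.$$

Summing over $t$ and dividing by $2m$ proves (5).

For (6), choose $b_t\in\partial g_L(\bar w_{-t})$ and $v\in\partial g_L(w_\circ)$. These vectors have dual norm at most $L$. Since $g_L^*\ge g^*$,

$$g_L(\bar w_{-t})\le g_L(w_\circ)+\langle b_t,\delta_t\rangle,\qquad g_L(w_\circ)=\langle v,w_\circ\rangle-g_L^*(v)\le \mathrm E_I\langle v,w_I\rangle-g^*(v).$$

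Set $c_t=a_t+b_t/2$ and $\zeta=\frac1m\sum_t\sigma_tc_t$. Together with (5), these inequalities bound the left side of (6) by

$$\mathrm E_I\Big[\frac1m\sum_{t\in I}h_t(w_I)+\langle v+\zeta,w_I\rangle\Big]-g^*(v).$$

Fenchel's inequality gives $\langle v+\zeta,w_I\rangle\le g(w_I)+g^*(v+\zeta)$. It therefore remains to bound $\mathrm E_I\,g^*(v+\zeta)-g^*(v)$.

Generate $I$ by splitting the positions into $m$ uniformly random pairs $(s_j,t_j)$ and selecting one member of each pair with a fair coin. The vectors $v$ and $c_t$ do not depend on the realized $I$. Given the pairs,

$$\zeta=\frac1m\sum_{j=1}^m\epsilon_j(c_{s_j}-c_{t_j}),\qquad \|c_{s_j}-c_{t_j}\|_*\le3L,$$

with independent signs $\epsilon_j$. By (2), the remaining term is at most $\mathcal C_m(3L)$. □

**Remarks.** Each loss is linearized at a point that has already been averaged over $I$. Its subgradient is therefore fixed before the signs are drawn. In an online analysis the subgradient depends on earlier signs, which is why martingales appear there.

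**Theorem 2.3.** *Under Assumption 2.1, Algorithm 1 with $\lambda=\infty$ and tolerance $\tau$ satisfies*

$$\mathrm E F(\hat w)-F(w_\star)\le\mathcal C_m(3L)+\tau.$$

*Proof.* Draw one more independent index $i_{2m}$, used only in the analysis. Define $w_I$ by the same rule for all $m$-subsets of $\{1,\dots,2m\}$, and apply (6) with $h_t=f_{i_t}$.

The point $\bar w_{-t}$ is independent of $i_t$ and has the same law as $\bar w$. The left side of (6) thus has expectation $\mathrm E(f+g_L)(\bar w)$. The bracket on the right is $F_I(w_I)\le F_I(w_\star)+\tau$, and $\mathrm EF_I(w_\star)=F(w_\star)$. Hence

$$\mathrm E(f+g_L)(\bar w)\le F(w_\star)+\mathcal C_m(3L)+\tau, \tag{7}$$

and (4) finishes the proof. □

**Theorem 2.4** (Minimax risk). *For every norm, every $g$ satisfying Assumption 2.1, and every $T\ge1$,*

$$\tfrac13\,\mathcal C_T(L/3)\le\mathcal M_T(L)\le\mathcal C_T(6L).$$

*The lower bound already holds for $n=3T$ linear losses.*

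*Proof.* For the upper bound, take $m=\lceil T/2\rceil$ and $\tau=0$ in Theorem 2.3. In (2), multiplying $m$ vectors by $T/m\le2$ and appending zero vectors shows that $\mathcal C_m(3L)\le\mathcal C_T(6L)$.

For the lower bound, let $r=L/3$ and let $v,a_1,\dots,a_T$ attain $\mathcal C_T(r)$. Draw independent uniform signs $\epsilon_{tj}$ for $t\le T$ and $j\le3$, and define the $L$-Lipschitz losses

$$f_{tj}(w)=-\langle v+2\epsilon_{tj}a_t,\ w\rangle.$$

With $S_t=\epsilon_{t1}+\epsilon_{t2}+\epsilon_{t3}$, we have $\min F=-g^*\big(v+\frac2{3T}\sum_tS_ta_t\big)$. Since $\mathrm E[S_t\mid\operatorname{sign}S_t]=\frac32\operatorname{sign}S_t$, Jensen's inequality gives

$$-\mathrm E\min F\ge g^*(v)+\mathcal C_T(r). \tag{8}$$

Let $J$ be the set of sampled indices. It has at most $T$ elements and is independent of the signs. Put $\eta=\frac1T\sum_{(t,j)\in J}\epsilon_{tj}a_t$. Given the observations and the algorithm's random bits, the signs outside $J$ have mean zero. The conditional expectation of $F(\hat w)$ is therefore

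$$g(\hat w)-\langle v+\tfrac23\eta,\hat w\rangle\ \ge\ -g^*(v+\tfrac23\eta)\ \ge\ -\tfrac13g^*(v)-\tfrac23g^*(v+\eta).$$

By (2), $\mathrm EF(\hat w)\ge-g^*(v)-\frac23\mathcal C_T(r)$. Adding (8) shows that the excess risk, averaged over the signs, is at least $\frac13\mathcal C_T(r)$. Some choice of signs attains this bound. □

### 2.2 Constraints and strongly convex regularizers

For a compact convex set $W$, define the Rademacher complexity of linear functions on $W$:

$$\mathcal R_T(W)=\max_{\|a_t\|_*\le1}\mathrm E\max_{w\in W}\frac1T\sum_{t=1}^T\epsilon_t\langle a_t,w\rangle.$$

**Corollary 2.5** (Constraints). *If $g$ is the indicator of a nonempty compact convex set $W$, then*

$$\tfrac19L\,\mathcal R_T(W)\le\mathcal M_T(L)\le6L\,\mathcal R_T(W).$$

*The upper bound holds for every proper closed convex $g$ whose domain lies in $W$.*

*Proof.* For any such $g$, we have $g^*(v+\zeta)\le g^*(v)+\max_{w\in W}\langle\zeta,w\rangle$, so $\mathcal C_T(r)\le r\mathcal R_T(W)$. For the indicator, $v=0$ gives equality. □

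The next corollary identifies exactly which regularizers permit the fast rate.

**Corollary 2.6** (Fast rates). *Let $g$ satisfy Assumption 2.1. Then $\mathcal M_T(L)=\mathcal O(1/T)$ for every fixed $L$ if and only if $g^*$ has a gradient that is Lipschitz on bounded sets. If $g$ is $\mu$-strongly convex in $\|\cdot\|$, then $\mathcal M_T(L)\le18L^2/(\mu T)$.*

*Proof.* Suppose $\nabla g^*$ is $\beta$-Lipschitz on the dual ball of radius $2r$. Add the terms of (2) one at a time. Each has mean zero, so it raises the expectation by at most $\beta r^2/(2T^2)$. Thus $\mathcal C_T(r)\le\beta r^2/(2T)$. Strong convexity gives $\beta=1/\mu$.

Conversely, suppose $\mathcal C_T(r)\le K/T$ for all $T$. Take every $a_t$ equal to one vector $a$. Khintchine's inequality gives $\mathrm E|\sum_t\epsilon_t|\ge\sqrt{T/2}$. By Jensen's inequality,

$$g^*(v+x)+g^*(v-x)-2g^*(v)\le 2K/T\qquad\text{for }\|v\|_*\le r,\ \|x\|_*\le r/\sqrt{2T}.$$

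These second differences are therefore $\mathcal O(\|x\|_*^2)$, uniformly in $v$. Mollifications of the convex function $g^*$ then have uniformly bounded Hessians on any smaller ball, so $\nabla g^*$ exists and is Lipschitz there. By Theorem 2.4, the assumed rate lets us take $r$ arbitrarily large. □

### 2.3 Euclidean case

We now return to the assumptions under which SDRS has the bound $LR/\sqrt T$. No growth condition on $g$ is needed here.

**Theorem 2.7.** *Let the losses be convex and $L$-Lipschitz in $\|\cdot\|_2$, let $g$ be proper, closed and convex, and suppose (1) has a solution with $\|\tilde w_0-w_\star\|_2\le R$. Set $T=2m-1$, $\kappa=\sqrt{2/T}+1/\sqrt p$ and $\lambda=R/(L\kappa)$. With $p\le\infty$ processors, the average in line 3 satisfies*

$$\mathrm EF(\bar w)-F(w_\star)\le\frac{LR}{\sqrt{2T}}+\frac{LR}{2\sqrt p}.$$

*Proof.* Add an independent sample as before. Let $V=\mathrm E\|w_I-\mathrm Ew_I\|_2^2$, where the expectations include the samples, and let $c=(\tilde w_0+w_\star)/2$. Because $(\tilde w_0-w_I)/\lambda\in\partial F_I(w_I)$,

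$$F_I(w_I)-F_I(w_\star)\le\frac1\lambda\langle\tilde w_0-w_I,\ w_I-w_\star\rangle\le\frac1\lambda\Big(\frac{R^2}4-\|w_I-c\|_2^2\Big).$$

Taking expectations gives

$$\mathrm EF_I(w_I)\le F(w_\star)+\frac{R^2}{4\lambda}-\frac V\lambda. \tag{9}$$

Let $Z=\sum_t\sigma_ta_t$ be the vector in (5). For $s\ne t$ we have $\mathrm E\sigma_s\sigma_t=-1/T$, so

$$\mathrm E_I\|Z\|_2^2=\frac{2m}T\sum_t\|a_t\|_2^2-\frac1T\Big\|\sum_ta_t\Big\|_2^2\le\frac{4m^2L^2}T.$$

Replacing $I$ by its complement changes $Z$ to $-Z$. The points $w_I$ and $w_{I^c}$ use disjoint samples, so they are independent and identically distributed. By Cauchy-Schwarz,

$$\frac1m\mathrm E\langle Z,w_I\rangle=\frac1{2m}\mathrm E\langle Z,w_I-w_{I^c}\rangle\le L\sqrt{2V/T}. \tag{10}$$

The $p$-processor average differs from the average over all subsets by at most $\sqrt{V/p}$ in expected norm. Also, $\mathrm Eg(\bar w)\le\mathrm Eg(w_I)$ by convexity. Combining these two facts with (5), (9) and (10),

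$$\mathrm EF(\bar w)-F(w_\star)\le\frac{R^2}{4\lambda}-\frac V\lambda+L\kappa\sqrt V\le\frac{R^2}{4\lambda}+\frac{\lambda L^2\kappa^2}4=\frac{LR\kappa}2.\qquad\square$$

### 2.4 Convergence with $p$ processors in an arbitrary norm

Let $\Delta$ be the $\|\cdot\|$-diameter of a convex set containing $w_\star$ and every possible output of line 2. If $g$ has bounded domain, that domain will do.

**Proposition 2.8.** *In the setting of Theorem 2.3, the $p$-processor version satisfies*

$$\mathrm EF(\hat w)-F(w_\star)\le\mathcal C_m(3L)+\tau+2L\Delta\sqrt{d/p}.$$

*Proof.* John's theorem gives a Hilbert norm with $|x|\le\|x\|\le\sqrt d\,|x|$. Given the samples, the $p$ outputs are independent, and their mean is the average over all subsets. The expected $\|\cdot\|$-distance between the two averages is thus at most $\Delta\sqrt{d/p}$. Since $f+g_L$ is $2L$-Lipschitz, the claim follows from (7) and (4). □

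The dimension therefore affects the number of processors but not the number of samples.

## 3 Comparison with Subgradient Methods

A *subgradient method* with batch size $q$ runs for $T\ge1$ rounds. In each round it chooses $q$ points anywhere in $\mathbb R^d$, and at each point it receives the value and a subgradient of a sampled loss. It knows $g$ and may use arbitrary randomized computation. This class includes proximal SGD and mirror descent with any mirror map. Our lower bounds hold even if the entire subdifferential is revealed.

### 3.1 An unbounded gap

We say that $W$ contains a *staircase of length $N$ and margin $\theta$* if there are points $u_1,\dots,u_N\in W$, vectors $a_1,\dots,a_N$ with $\|a_i\|_*\le1$, and a number $b$ such that the functions $s_i(w)=(\langle a_i,w\rangle-b)/\theta$ satisfy

$$s_i(u_j)\ge1\ \ (i<j),\qquad s_i(u_j)\le-1\ \ (i>j),\qquad |s_i(u_j)|\le2\ \ (\text{all }i,j).$$

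The next proof combines the binary-search adversary of online learning (Littlestone, 1988) with the small offsets of Nemirovski (1994).

**Theorem 3.1.** *Let $g$ be the indicator of a compact convex set containing a staircase of margin $\theta$ and length $N\ge\big(128q(T+1)^2\big)^{T+1}$. For every $T$-round subgradient method with batch size $q$, some problem with convex $L$-Lipschitz losses has $\mathrm EF(\hat w)-\min F\ge L\theta/8$.*

*Proof.* Put $D=T+1$, $B=128qD^2$ and $\gamma=1/(2D+2)$. Identify the first $B^D$ indices with strings of $D$ digits in base $B$, ordered lexicographically. For $i\ne j$, let $\ell(i,j)$ be the first position at which they differ. Let $y_{ij}=-1$ if $i<j$ and $y_{ij}=1$ if $i>j$. Define

$$h_j^k(w)=\max\Big\{2\max_i|s_i(w)|-5,\ \ \max_{i\ne j:\ \ell(i,j)\le k}\big[y_{ij}s_i(w)-\gamma\,\ell(i,j)\big]\Big\}.$$

This function depends only on the first $k$ digits of $j$. Draw $j$ uniformly, and use the single loss $f=\frac{L\theta}2h_j^D$. It is convex and $L$-Lipschitz, and $h_j^D(u_j)\le-1$.

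Fix $k\le D$, the first $k-1$ digits of $j$, and a point $w$. We claim that for all but $20/\gamma+2$ values of the $k$th digit,

$$h_j^D=h_j^k\ \text{ in a neighborhood of }w,\qquad h_j^D(w)\ge-\tfrac12. \tag{11}$$

If $\max_i|s_i(w)|>5$, the first term of $h_j^D$ is positive and strictly exceeds all the others, so (11) holds.

Otherwise, for each digit $c$, consider the strings that begin with the fixed prefix followed by $c$. Let $m_c$ and $M_c$ be the minimum and maximum of $s_i(w)$ over these strings. Call $c$ *good* if there are digits $c'<c<c''$ with

$$m_{c'}<m_c+\gamma,\qquad M_{c''}>M_c-\gamma.$$

Along the digits for which no such $c'$ exists, $m_c$ drops by at least $\gamma$ each time while staying in $[-5,5]$. There are at most $10/\gamma+1$ of these digits. The same count applies to $c''$.

Suppose the $k$th digit $c$ of $j$ is good. The terms of $h_j^k(w)$ include $-m_{c'}-\gamma k$ and $M_{c''}-\gamma k$. Hence

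$$h_j^k(w)>\max\{-m_c,M_c\}-\gamma(k+1).$$

The right side bounds every term with $\ell(i,j)>k$. It is also at least $-\gamma(D+1)=-1/2$, because $M_c\ge m_c$. This proves the claim.

Now fix the method's random bits, and run it with the queries of round $k$ answered from $\frac{L\theta}2h_j^k$. These queries depend only on the first $k-1$ digits of $j$. Treat the output as one query in round $D$. By the claim, (11) fails at some query with probability at most

$$(qT+1)\,\frac{40T+82}{B}\le\frac{61qD^2}{B}<\frac12.$$

When it never fails, the run coincides with the run on $f$, and $F(\hat w)-F(u_j)\ge L\theta/4$. Averaging over the random bits and then fixing a worst $j$ completes the proof. □

Long staircases are compatible with small Rademacher complexity.

**Corollary 3.2.** *In each of the following families, with $g$ the indicator of $W$, we have $\mathcal M_T(L)\le CL/\sqrt T$ for all $T$ and an absolute constant $C$. Yet every subgradient method has worst-case error at least $L/24$ whenever $(128q(T+1)^2)^{T+1}\le N$.*

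1. *Monotone vectors $W=\{1\ge w_1\ge\dots\ge w_d\ge0\}$ under $\|\cdot\|_\infty$, with $N=d$.*
2. *For every $k$, a certain polytope and norm in dimension $d=\mathcal O(k^4)$, with $N=2^k$. Here $\Omega(d^{1/4}/\log d)$ queries are necessary.*
3. *For every $N$, the unit ball of a certain norm, with losses Lipschitz in that same norm.*

*Proof.* By Corollary 2.5 and Theorem 3.1, it suffices to bound $\mathcal R_T(W)$ and exhibit a staircase of margin at least $1/3$.

(1) Take $a_i=e_i$, $(u_j)_i=\mathbf 1_{i<j}$ and $b=\theta=1/2$. The expectation defining $\mathcal R_T$ is convex in each dual vector, so we may restrict those vectors to the form $\pm e_i$. Sort them by coordinate. Every vertex of $W$ then selects a prefix of the signs, and the reflection principle gives

$$T\,\mathcal R_T(W)\le\mathrm E\max_{0\le l\le T}\sum_{t\le l}\epsilon_t\le\mathrm E\Big|\sum_{t\le T}\epsilon_t\Big|\le\sqrt T. \tag{12}$$

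(2) Write indices as binary strings of length $k$. Define vectors $x_i$ and $z_j$ with one coordinate for each string $\nu$ of length less than $k$. Set $(x_i)_\nu=1$ if $i$ begins with $\nu0$, and $(z_j)_\nu=1$ if $j$ begins with $\nu1$. All other entries are zero. Then $\langle x_i,z_j\rangle=\mathbf 1_{i<j}$, and all squared Euclidean norms are at most $k$.

The Johnson-Lindenstrauss lemma maps these vectors to dimension $\mathcal O(k/\varepsilon^2)$ while changing each inner product by at most $\varepsilon k$. Taking $\varepsilon=k^{-3/2}/6$ gives vectors $a_i,u_j$ in dimension $\mathcal O(k^4)$ with

$$|\langle a_i,u_j\rangle-\mathbf 1_{i<j}|\le\frac1{6\sqrt k}.$$

Project the $u_j$ onto the span of the $a_i$ and work in that span. Let $W=\operatorname{conv}\{u_j\}$ and $\|w\|=\max_i|\langle a_i,w\rangle|$. This gives a staircase with $b=1/2$ and $\theta=1/3$.

The dual ball is $\operatorname{conv}\{\pm a_i\}$. In $T\mathcal R_T(W)$, the values $\mathbf 1_{i<j}$ contribute at most $\sqrt T$, by (12). The approximation errors contribute at most $\sqrt{2T\ln N}/(6\sqrt k)\le\sqrt T$, by the sub-Gaussian maximal inequality. Thus $\mathcal R_T(W)\le2/\sqrt T$.

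(3) We use two theorems of James. First, there is a nonreflexive Banach space $Y$ of type 2, meaning that $\mathrm E\|\sum_t\epsilon_ty_t\|\le K(\sum_t\|y_t\|^2)^{1/2}$ for a fixed $K$ (James, 1978). Second, every nonreflexive $Y$ has sequences $y_i$ and $y_j^*$ in the unit balls of $Y$ and $Y^*$ with $y_j^*(y_i)=\frac23\mathbf 1_{j\le i}$ (James, 1964).

Let $W$ be the unit ball of the dual of $\operatorname{span}\{y_1,\dots,y_N\}$. Then $\mathcal R_T(W)\le K/\sqrt T$. The vectors $a_i=-y_i$ and the restrictions $u_j$ of $y_j^*$ form a staircase with $b=-1/3$ and $\theta=1/3$. □

### 3.2 The Euclidean gap

**Proposition 3.3.** *Consider convex Euclidean $L$-Lipschitz losses, with $g$ the indicator of the ball of radius $R$, and take the worst case over all dimensions.*

1. *Every $T$-round subgradient method with a fixed batch size has worst-case error at least $LR/\sqrt{T+1}$.*
2. *Every algorithm that sees $T$ losses in full has worst-case error at least $LR/\sqrt{e(T+1)}$.*

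Both constructions are known; Appendix A.2 tracks their constants. As $\varepsilon\to0$, using one subgradient per sample thus requires $(1-o(1))L^2R^2/\varepsilon^2$ samples, and projected SGD attains this. By Theorem 2.7, full information needs at most $\frac12+o(1)$ times as many. By part 2, it needs at least $\frac1e-o(1)$ times as many.

## 4 Computation by Douglas-Rachford Splitting

Line 2 of Algorithm 1 needs only the proximal operators that SDRS uses. For $\lambda=\infty$, fix $\rho>0$, initialize $z_t=\tilde w_0$ for $t\in I$, and repeat

$$w\leftarrow\mathrm{Prox}_{\rho g}\Big(\frac1m\sum_{t\in I}z_t\Big),\qquad z_t\leftarrow z_t+\mathrm{Prox}_{\rho f_{i_t}}(2w-z_t)-w\quad(t\in I). \tag{13}$$

This is the mini-batch iteration of Bumin & Huang (2022) with the samples held fixed. Their scalar formulas for logistic, hinge and absolute-error losses apply unchanged. For finite $\lambda$, add $\|w-\tilde w_0\|_2^2/(2\lambda)$ to $g$, which only shifts and rescales its proximal operator.

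Iteration (13) is Douglas-Rachford splitting in a product space. One function is $\sum_tf_{i_t}(x_t)$, and the other is $mg$ restricted to the consensus subspace. In finite dimension, the splitting converges whenever the sum of the two subdifferentials has a zero (Lions & Mercier, 1979). This holds here because a minimizer exists and the first function is finite.

Hence $w$ converges to a minimizer of $F_I$. The subgradients of $g$ produced by the first step of (13) stay bounded, so $F_I(w)\to\min F_I$ as well. Any tolerance $\tau>0$ is therefore reached in finitely many steps. The iteration is symmetric in the losses, as §1.1 requires.

## 5 Conclusion

For Lipschitz convex losses in any norm and any closed convex regularizer of superlinear growth, the minimax risk is given by (2), up to universal constants in the risk and in $L$. Averaging the solutions of overlapping mini-batches attains it. Subgradient methods can fall short by a factor polynomial in the dimension, and by a constant factor even in Euclidean space.

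Two questions remain open. We have not determined the exact asymptotic Euclidean constant, which lies between $e^{-1/2}$ and $2^{-1/2}$. We also have not shown that a single proximal call per sample, as in SDRS itself, is enough to obtain these gains.

## References

- Aden-Ali, Cherapanamjeri, Shetty & Zhivotovskiy (2023). Optimal PAC bounds without uniform convergence. *FOCS*.
- Areces, Duchi & Sommers (2026). Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798.
- Asi & Duchi (2019). Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*
- Bertsekas (2011). Incremental proximal methods for large scale convex optimization. *Math. Program.*
- Breiman (1996). Bagging predictors. *Machine Learning*.
- Bühlmann & Yu (2002). Analyzing bagging. *Ann. Statist.*
- Bumin & Huang (2022). Stochastic Douglas-Rachford splitting for regularized empirical risk minimization: convergence, mini-batch, and implementation. *TMLR*.
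- Carmon, Livni & Yehudayoff (2024). The sample complexity of ERMs in stochastic convex optimization. *AISTATS*.
- Dughmi, Kalayci & York (2025). Is transductive learning equivalent to PAC learning? *ALT*.
- Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- Ivanisvili, van Handel & Volberg (2020). Rademacher type and Enflo type coincide. *Ann. of Math.*
- James (1964). Weak compactness and reflexivity. *Israel J. Math.*
- James (1978). Nonreflexive spaces of type 2. *Israel J. Math.*
- Larsen (2023). Bagging is an optimal PAC learner. *COLT*.
- Lions & Mercier (1979). Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*
- Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Montasser (2026). Bagging robustly learns VC classes with linear sample complexity. Preprint; cited from memory and not used in any proof.
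- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Nemirovski & Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Shalev-Shwartz, Shamir, Srebro & Sridharan (2010). Learnability, stability and uniform convergence. *JMLR*.
- Soloff, Barber & Willett (2024a). Bagging provides assumption-free stability. *JMLR*.
- Soloff, Barber & Willett (2024b). Stability via resampling: statistical problems beyond the real line. Preprint.
- Srebro, Sridharan & Tewari (2011). On the universality of online mirror descent. *NeurIPS*.
- Sridharan (2012). *Learning from an Optimization Viewpoint*. PhD thesis, TTIC.
- Woodworth, Wang, Smith, McMahan & Srebro (2018). Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*.

## A Miscellaneous Proofs

### A.1 Convergence in probability

Lemma 2.2 holds for every fixed sample, so we can apply the forward and backward martingale argument of Aden-Ali et al. (2023) and Dughmi et al. (2025).

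Draw $4m-1$ samples. Let $\bar w_t$ be the average of $w_I$ over all $m$-subsets of the first $t$ positions. Apply line 4 to the mean of $\bar w_{2m-1},\dots,\bar w_{4m-2}$, and call the result $\hat w$.

**Corollary A.1.** *Under Assumption 2.1, with $\lambda=\infty$ and $\Delta$ as in §2.4, with probability at least $1-\delta$,*

$$F(\hat w)-F(w_\star)\le\mathcal C_m(3L)+\tau+4L\Delta\sqrt{\ln(2/\delta)/m}.$$

*Proof.* Optimality of $w_\star$ and the Lipschitz property of $f$ give $g_L(w_\star)=g(w_\star)$. Put $\phi_i=f_i+g_L$ and

$$X_t=\phi_{i_{t+1}}(\bar w_t)-\phi_{i_{t+1}}(w_\star)\in[-2L\Delta,2L\Delta].$$

Given $i_1,\dots,i_t$, the mean of $X_t$ is $(f+g_L)(\bar w_t)-F(w_\star)$.

Let $\mathcal G_t$ be generated by the multiset $\{i_1,\dots,i_{t+1}\}$ and the later indices. Then $\mathcal G_t\subset\mathcal G_{t-1}$, and $X_t$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the held-out sample $i_{t+1}$ is a uniform member of the multiset. Average (6) over all $2m$-subsets of the first $t+1$ positions, and use Jensen's inequality on the left side. This gives

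$$\mathrm E[X_t\mid\mathcal G_t]\le\mathcal C_m(3L)+\tau.$$

Apply the Azuma-Hoeffding inequality to the $2m$ variables $X_t$, once forward and once backward. Each application costs $2L\Delta\sqrt{\ln(2/\delta)/m}$ in the average and fails with probability at most $\delta/2$. Convexity and (4) finish the proof. □

### A.2 Proof of Proposition 3.3

**Part 1.** We use the construction of Nemirovski & Yudin (1983), randomly rotated as in Woodworth et al. (2018). Let $v_1,\dots,v_{T+1}$ be uniformly random orthonormal vectors, let $0<\delta<1/2$, and define

$$f^k(w)=L\max\Big\{\|w\|_2-2R,\ \max_{j\le k}\big(\langle v_j,w\rangle-9j\delta R\big)\Big\}.$$

The loss is $f=f^{T+1}$. Suppose $|\langle v_j,w\rangle|\le\delta\|w\|_2$ for all $j\ge k$. If $\|w\|_2\le4R$, term $k$ strictly exceeds all later terms. If $\|w\|_2>4R$, the norm term does. In both cases $f=f^k$ near $w$, and $f(w)\ge-(9T+13)\delta LR$.

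Answer round $k$ from $f^k$, and treat the output as a query in round $T+1$. The queries of round $k$ then depend only on $v_1,\dots,v_{k-1}$ and the method's random bits. By concentration on the sphere, the inner-product condition holds at every query with probability tending to one as $d\to\infty$.

At the feasible point $-R\sum_jv_j/\sqrt{T+1}$, the loss is at most $-LR/\sqrt{T+1}$. Letting $d\to\infty$ and then $\delta\to0$ proves the bound.

**Part 2.** We use a masked Euclidean loss, as in Areces et al. (2026). Draw $u$ uniformly from $\{\pm R/\sqrt d\}^d$. For $\xi\in\{0,\dots,T\}^d$, let $A_\xi=\{j:\xi_j=0\}$ and

$$f_\xi(w)=L\,\|(w-u)_{A_\xi}\|_2.$$

The average of these losses has minimum zero, at $u$.

The $T$ samples reveal $u$ only on the union of their masks. For a fresh $\xi$, let $U$ be the part of $A_\xi$ outside that union. Given the observations and $\xi$, the vector $u_U$ is symmetric in law. Since $\|x-u_U\|_2+\|x+u_U\|_2\ge2\|u_U\|_2$ for every $x$, any algorithm has

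$$\mathrm EF(\hat w)\ge L\,\mathrm E\|u_U\|_2=LR\ \mathrm E\sqrt{|U|/d}.$$

Coordinates belong to $U$ independently, each with probability

$$\frac1{T+1}\Big(1-\frac1{T+1}\Big)^T>\frac1{e(T+1)}.$$

The law of large numbers gives the claim for all sufficiently large $d$. □
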